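# Sharp limits of monotone single-index models with Gaussian covariates and many small classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-class discrimination, the dimension can be reduced by letting the probability of each class depend on one linear combination of the covariates. We ask how well such a model can fit when there are many classes. Suppose that the covariates are Gaussian, the links are monotone and the largest class probability tends to zero. Then, for any directions and any conditional law of the label, the fit asymptotically explains at most half of the variance of the response, and its one-versus-rest logarithmic loss is at least $\pi^2/6$. If no class is predicted more than a bounded multiple of its true frequency, the thresholded fit reproduces the response with probability at most $1/e+o(1)$. These constants are sharp. They also hold for arbitrary links when the correlation matrix of the indices has eigenvalues bounded away from zero. The main tool is a new inequality for the number $N$ of coordinates of a Gaussian vector that exceed their thresholds. If the thresholds tend to infinity and $\mathbb EN$ stays bounded, then $P(N=1)\le -P(N=0)\ln P(N=0)+o(1)$, uniformly over all correlation matrices.

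**Keywords:** Gaussian exceedances; Generalized linear single-index models; Multi-class classification; One-versus-rest rules; Proper scoring rules.

## 1 Introduction

Supervised classification with many covariates usually begins with a dimension reduction. For microarray data, Lambert-Lacroix and Peyre [7] introduced a multi-class single-index model in which every class, except a reference class, has its own direction and its own unknown link. Their procedure GSIM estimates the directions by averaging local likelihood gradients. Their data sets have at most four classes, and they expect the method to cope with more.

This raises a question about the model itself. Class indicators exclude one another, whereas the model describes each of them through a separate projection. Can many separate projections be arranged so that, most of the time, exactly one of them signals its class?

That one-versus-rest linear rules leave ambiguous regions is a textbook observation [2]. These rules nevertheless have empirical support [14], and Lam *et al.* [6] have proposed a joint link as an alternative to separate ones. We know of no bound on how small the ambiguous region can be made.

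For Gaussian covariates and monotone links, the question concerns the number $N$ of coordinates of a Gaussian vector that exceed given thresholds. Classical extreme value theory treats weak correlations [1]. For general correlations, the available results concern the event $N=0$. Slepian's inequality [16] bounds its probability from below when the correlations are nonnegative. Mulgund [10] recently obtained a sharp comparison for a common threshold, and Hoehner and Kur [5] treated antipodal spherical caps. Such bounds do not settle our question: $\mathbb EN=1$ and $P(N=0)\ge1/e$ leave room for $P(N=1)$ to approach $1-1/e$.

The closest bound on a point probability is due to Fox, Kwan and Sauermann [4]. They obtain $1/e+o(1)$ for polynomials with nonnegative coefficients in independent rare Bernoulli variables. Their induction uses both the independence and the signs, and neither is available here.

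We prove that, for high thresholds and bounded $\mathbb EN$, no correlation matrix does asymptotically better than the identity. This gives the bound $1/e$ for the single-index model. A simpler argument gives the best limiting value of the usual losses. The results concern the class-by-class description of the probabilities. They do not bound the error of a rule that compares the indices with one another, as the last step of GSIM does.

Section 2 describes the model and the criteria, and Section 3 states the results. Section 4 shows that the constants are attained and discusses the assumptions. The proofs are in Section 5.

## 2 Model and Notations

### 2.1 Notations

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The standard bivariate normal density with correlation $\rho$ is $\varphi_2(\cdot,\cdot;\rho)$. We put $\rho^-=\max(-\rho,0)$ and
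$$\psi(x)=x\ln(1/x),\qquad \psi(0)=0.$$
The function $\psi$ is continuous and concave on $[0,1]$, with maximum $1/e$.

For events $A_1,\dots,A_G$, we write
$$w_k=P(A_k),\qquad N=\sum_k\mathbb 1_{A_k},\qquad \lambda=\mathbb EN,\qquad P_j=P(N=j).$$

### 2.2 Multi-class single-index models

There are $G+1$ classes $0,\dots,G$, with probabilities $\pi_0,\dots,\pi_G$, and $\pi^*=\max_k\pi_k$. As in [7], the response $Y\in\{0,1\}^G$ has $Y_k=1$ exactly when the label is $k$. The covariate vector is $X\in\mathbb R^p$. Model (10) of [7] describes $\mathbb E(Y_k|X)$ by
$$m_k(X)=\tilde m_k(\beta^{(k)T}X),\qquad k=1,\dots,G. \tag{1}$$

We call any family of the form (1), with Borel links $\tilde m_k:\mathbb R\to[0,1]$, a *fit*. We do not assume that the model holds. A fit estimated from a learning set is covered by conditioning on that set.

The indices are taken to be nondegenerate, since a constant $m_k$ can be written with any direction. Let $Z_k$ be the standardized version of $\beta^{(k)T}X$, and let $R=(\rho_{kl})$ be the correlation matrix of $Z$.

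### 2.3 Assessing a fit

For $0<t<1$, the thresholded response $\hat Y$ has components $\hat Y_k=\mathbb 1\{m_k(X)>t\}$. Our first criterion is $P(\hat Y=Y)$. The second is the cost-weighted error
$$L_t=\sum_{k=1}^G\big[t\,P(\hat Y_k=1,Y_k=0)+(1-t)\,P(\hat Y_k=0,Y_k=1)\big].$$

The usual proper losses are mixtures of the $L_t$ [15]. Direct integration gives the quadratic loss
$$Q=\mathbb E\sum_k(Y_k-m_k)^2=2\int_0^1L_t\,dt$$
and the one-versus-rest logarithmic loss
$$D=-\mathbb E\sum_k\big[Y_k\ln m_k+(1-Y_k)\ln(1-m_k)\big]=\int_0^1\frac{L_t}{t(1-t)}\,dt .$$
The expected number of wrong components at $t=1/2$ is $2L_{1/2}$.

## 3 Main results

### 3.1 Recovering the response

We start with the inequality for Gaussian vectors.

**Theorem 1** (*Exactly one exceedance*) *Let $Z$ be a centered Gaussian vector with unit variances and any correlation matrix. Let $A_k=\{Z_k>u_k\}$, where $u_k\ge u\ge3$ for all $k$. Then*
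$$P_1\ \le\ P_0\ln\frac1{P_0}+5\lambda(1+\lambda)\frac{\ln u}{u}.$$

The proof is in Appendix 5.2. The bound does not depend on $G$, and the thresholds may have different orders of magnitude. For independent coordinates and bounded $\lambda$, we have $P_0=e^{-\lambda}+o(1)$ and $P_1=\lambda e^{-\lambda}+o(1)$ as $u\to\infty$. The leading term is therefore sharp at every value of $P_0$ in $(0,1)$.

Now consider a sequence of classification problems and fits with $\pi^*\to0$. The dimension $p$, the law of $(X,Y)$ and the fit may vary freely, subject to the following conditions with fixed constants $c>0$ and $C\ge1$.

**Conditions**

1. The vector $X$ is Gaussian, with any mean and covariance.
2. Either (a) every link $\tilde m_k$ is monotone, or (b) the smallest eigenvalue of $R$ is at least $c$.
3. $P(\hat Y_k=1)\le C\pi_k$ for $k=1,\dots,G$.

Nothing is assumed about the law of the label given $X$, so the Bayes error may be zero. Condition 2(a) leaves the directions free and allows $G$ to be much larger than $p$. Condition 2(b) leaves the links free.

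Condition 3 is needed only for exact recovery. By Markov's inequality, it holds with $C=1/t$ whenever $\mathbb Em_k(X)=\pi_k$. It holds with $C=2$ whenever each $\hat Y_k$ errs no more often than the constant prediction $0$.

**Theorem 2** (*Exact recovery*) *Under Conditions 1–3, as $\pi^*\to0$,*
$$P(\hat Y=Y)\le\frac1e+o(1).$$

### 3.2 Fitting the class probabilities

**Theorem 3** (*Irreducible losses*) *Under Conditions 1 and 2, as $\pi^*\to0$, we have for every fixed $t\in(0,1)$*
$$\liminf L_t\ \ge\ t\ln(1/t).$$
*Consequently*
$$\liminf Q\ge\frac12,\qquad \liminf D\ge\frac{\pi^2}{6},\qquad \liminf 2L_{1/2}\ge\ln2 .$$

The total variance $\sum_{k\ge1}\pi_k(1-\pi_k)$ of the response tends to one. In the limit, a fit therefore explains at most half of it. Theorems 2 and 3 are proved in Appendix 5.3.

### 3.3 Covariates standardized in row

The pre-processing in [7] centers and normalizes each sample. Applied to independent standard normal coordinates, this gives the uniform law on a sphere of dimension $d=p-2$. Monotone links then select spherical caps.

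**Theorem 4** (*Spherical case*) *Let $X$ be uniform on the unit sphere $S^d$. Let $A_1,\dots,A_G$ be caps, each of probability at most $C/G$, with $C\ge1$ fixed. As $\min(d,G)\to\infty$,*
$$P_1\le P_0\ln\frac1{P_0}+o(1).$$
*In particular, the conclusion of Theorem 2 holds for such covariates under Conditions 2(a) and 3, provided that $\pi^*=O(1/G)$.*

No relation between $d$ and $G$ is required. The proof is in Appendix 5.4.

## 4 Examples

### 4.1 Sharpness of the constants

Let $X=(X_0,\dots,X_G)$ be standard normal, and let the label be the index of its largest coordinate. The classes are equally likely and the Bayes error is zero. Take
$$m_k(X)=\mathbb E(Y_k|X_k)=\Phi(X_k)^G .$$
Both parts of Condition 2 hold. We have
$$P(\hat Y_k=1)=1-t^{1/G},\qquad P(\hat Y_k=Y_k=1)=\frac{1-t^{1+1/G}}{G+1},$$
so that
$$L_t=\frac{G^2}{G+1}\,t\,(1-t^{1/G}).$$
This is at most $\psi(t)$ and converges to $\psi(t)$. Hence one sequence of fits attains all the limits in Theorem 3.

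Now choose $t=(G/(G+1))^G$, so that Condition 3 holds with $C=1$. We have $\hat Y=Y$ whenever exactly one of the $G+1$ coordinates exceeds the common threshold and it is not $X_0$. This event has probability $(G/(G+1))^{G+1}\to1/e$, so Theorem 2 is sharp.

On the sphere, $G$ independent uniformly placed caps of probability $1/G$ give $P_1$ the mean value $(1-1/G)^{G-1}\ge1/e$. By Theorem 4, the largest fraction of $S^d$ that $G$ such caps can cover exactly once tends to $1/e$ as $\min(d,G)\to\infty$.

### 4.2 Discussion

Conditions 1 and 2 cannot simply be dropped. If the classes are consecutive slices of one Gaussian coordinate, then (1) fits perfectly, with one common direction and non-monotone links. If $X$ is uniform on a circle and the classes are arcs, it fits perfectly with monotone links.

The scale on which the single-index structure is imposed also matters. Step A of GSIM is derived from model (1) for the probabilities, whereas Step B uses one index for each log-odds. For two classes these formulations agree. For many classes they differ sharply. In the Gaussian example above, the log-odds $a(X_k-X_0)$ give $Q\to0$ as $a\to\infty$, while monotone fits of the form (1) have $Q\ge1/2-o(1)$.

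Two limitations remain. The remainder in Theorem 1 decreases slowly, so the results say nothing about three or four classes. We also do not know whether the remainder can be made independent of $\lambda$, or whether Condition 3 can be removed from Theorem 2.

## 5 Appendix

Section 5.1 contains three lemmas, from which the theorems are then derived. In the statements about events $\{Z_k>u_k\}$ we may assume that $R$ is invertible. Indeed, $P_0$ and $P_1$ are continuous in $R$, and $R_s=sR+(1-s)\mathrm{Id}$ tends to $R$ as $s\uparrow1$. For $u\ge3$ we put
$$\tau=\frac{4\ln u}{u^2}.$$
Then $\tau\le1/2$ and $\bar\Phi(u)^{\tau/2}\le e^{-u^2\tau/4}=1/u$.

### 5.1 Proof of three lemmas

**Lemma 1** *For $a,b\ge3$, $|\rho|<1$ and $1/2\le s\le1$,*
$$\rho^-\varphi_2(a,b;s\rho)\le\bar\Phi(a)\bar\Phi(b).$$

*Proof.* Suppose that $\rho<0$, and put $\sigma=\sqrt{1-s^2\rho^2}$ and $x=b+s\rho^-a$. Since $x\ge1$, the function $\sigma\mapsto\varphi(x/\sigma)/\sigma$ increases on $(0,1]$. Hence
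$$\varphi_2(a,b;s\rho)=\varphi(a)\frac{\varphi(x/\sigma)}{\sigma}\le\varphi(a)\varphi(x)\le\varphi(a)\varphi(b)e^{-s\rho^-ab}.$$
Next, $\rho^-e^{-s\rho^-ab}\le2/(eab)$. Mills' inequality gives $\varphi(a)\le(a+1/a)\bar\Phi(a)\le\frac{10}{9}a\bar\Phi(a)$, and likewise for $b$. The result follows from $(2/e)(10/9)^2<1$. ∎

The next lemma is a routine combination of conditioning with the comparison method of Slepian and Berman [1, 16].

**Lemma 2** *Let $Z\sim\mathcal N(0,R)$.*

*(i) Suppose that $R-c\,\mathrm{Id}$ is positive semidefinite. Let $A_k=\{Z_k\in S_k\}$, with Borel sets $S_k$ and $w_k\le\delta$. Then*
$$P_0\ge e^{-\lambda}-\lambda\delta^{c/2},\qquad P_1\le1/e+\lambda\delta^{c/2}.$$

*(ii) In the setting of Theorem 1, $P_0\ge e^{-\lambda}-\lambda/u-\tau\lambda^2/2$.*

*Proof.* (i) Write $Z=Z'+\sqrt c\,W$, with $W$ standard normal and independent of $Z'$, and let $h_k=P(A_k|Z')$. Nelson's inequality [12] states that $\|\mathbb E(f(\xi)|\xi')\|_2\le\|f(\xi)\|_{1+\varrho^2}$ for a standard normal pair $(\xi,\xi')$ with correlation $\varrho$. With $\varrho^2=1-c$, it gives
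$$\mathbb Eh_k^2\le w_k^{2/(2-c)}\le w_k\delta^{c/2}. \tag{2}$$

Given $Z'$, the events $A_k$ are independent. By Le Cam's inequality [8], each $P(N=j|Z')$ is within $\sum_kh_k^2$ of the corresponding Poisson probability with mean $H=\sum_kh_k$. We conclude by taking expectations, since $\mathbb Ee^{-H}\ge e^{-\lambda}$ and $He^{-H}\le1/e$.

(ii) Let $P_0(s)$ be the value of $P_0$ under the correlation matrix $R_s$. Plackett's identity [13] reads
$$P_0'(s)=\sum_{k<l}\rho_{kl}\,\varphi_2(u_k,u_l;s\rho_{kl})\,P_{R_s}(Z_j\le u_j,\ j\ne k,l\mid Z_k=u_k,Z_l=u_l).$$
By Lemma 1, $P_0'(s)\ge-\lambda^2/2$ for $s\ge1/2$. Thus $P_0\ge P_0(1-\tau)-\tau\lambda^2/2$. Now apply (i) to $R_{1-\tau}$, with $c=\tau$ and $\delta=\bar\Phi(u)$. ∎

The third lemma is the key step. It bounds the rate of entropy production of a Gaussian orthant from below by one-dimensional terms. For $v\in\mathbb R^G$, let
$$F(v)=P(Z_k\le v_k\text{ for all }k),\qquad q_k(v)=P(Z_l\le v_l,\ l\neq k\mid Z_k=v_k).$$
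Then $F_k:=\partial F/\partial v_k=\varphi(v_k)q_k(v)$. This factorization also underlies the density bounds for Gaussian maxima in [3, 11]. We abbreviate
$$\varphi^{[k]}=\varphi(v_k),\qquad \Phi^{[k]}=\Phi(v_k),\qquad n_k=\sum_l\rho_{kl}^-\,\varphi^{[l]}.$$

**Lemma 3** *For invertible $R$, every $v$ and every $\varepsilon>0$,*
$$\frac{\sum_{k,l}\rho_{kl}F_kF_l}{F+\varepsilon}\ \ge\ \sum_k\left[q_k\frac{(\varphi^{[k]})^2}{\Phi^{[k]}+\varepsilon}-2\varepsilon\frac{(\varphi^{[k]})^2}{(\Phi^{[k]}+\varepsilon)^2}-\frac2\varepsilon\,\varphi^{[k]}n_k\right].$$

*Proof.* Fix $k$ and the coordinates $v_l$, $l\ne k$. Let $q(z)$ and $f_l(z)$ be the values of $q_k$ and $\partial_k\partial_lF$ when the $k$-th coordinate equals $z$. Then
$$0\le f_l(z)\le\varphi_2(z,v_l;\rho_{kl}),\qquad F_l=\int_{-\infty}^{v_k}f_l(z)\,dz .$$
Since $q(z)=P(Z_l-\rho_{kl}Z_k\le v_l-\rho_{kl}z,\ l\ne k)$, we have
$$\varphi(z)q'(z)=-\sum_{l\ne k}\rho_{kl}f_l(z). \tag{3}$$

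Let $r=\varphi/\Phi$, which is decreasing. Integrate $F=\int_{-\infty}^{v_k}\varphi q$ by parts, use (3), and multiply by $r(v_k)$. This gives
$$r(v_k)F=F_k+\sum_{l\ne k}\rho_{kl}\int_{-\infty}^{v_k}\frac{r(v_k)}{r(z)}f_l(z)\,dz .$$
The $l$-th integral lies between $0$ and $F_l$, and $F_l\le\varphi^{[l]}$. Therefore
$$F_k\le r(v_k)F+n_k,\qquad \sum_l\rho_{kl}F_l\ge r(v_k)F-n_k. \tag{4}$$

Put $r_k=\varphi^{[k]}/(\Phi^{[k]}+\varepsilon)$, so that $r_k\le r(v_k)$. The second inequality in (4) yields
$$\frac{F_k\sum_l\rho_{kl}F_l}{F+\varepsilon}\ge r_k\left(F_k-\frac{\varepsilon F_k}{F+\varepsilon}\right)-\frac{\varphi^{[k]}n_k}{\varepsilon}.$$
The first inequality in (4), together with $F_k\le\varphi^{[k]}$, yields
$$\frac{\varepsilon F_k}{F+\varepsilon}\le\min\{\varphi^{[k]},\varepsilon r(v_k)\}+n_k\le2\varepsilon r_k+n_k .$$
Combine the last two displays, use $r_k\le\varphi^{[k]}/\varepsilon$, and sum over $k$. ∎

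### 5.2 Proof of Theorem 1

Write $\mathbf u=(u_1,\dots,u_G)$ and $S=\sum_kw_kq_k(\mathbf u)$. We compare both $P_1$ and $\psi(P_0)$ with $S$.

*Step 1: an upper bound for $P_1$.* Use the notation of the last proof, with $v=\mathbf u$. The probability that only $A_k$ occurs is
$$\int_{u_k}^\infty\varphi q=w_kq_k(\mathbf u)+\int_{u_k}^\infty\bar\Phi(z)q'(z)\,dz .$$
For $z\ge u_k$, equation (3) and Lemma 1 give $\varphi(z)q'(z)\le\lambda\bar\Phi(z)$. Moreover $\bar\Phi(z)\le\varphi(z)/u$. Hence $\bar\Phi(z)q'(z)\le\lambda\varphi(z)/u^2$. Integrating and summing over $k$, we get
$$P_1\le S+\lambda^2/u^2. \tag{5}$$

*Step 2: martingales.* We represent the entropy along a Brownian motion, an idea due to Föllmer (see [9]). Let $B$ be a Brownian motion with covariance $R$, and let $Z=B(1)$. For $s<1$, put
$$V(s)=\frac{\mathbf u-B(s)}{\sqrt{1-s}},\qquad M(s)=F(V(s)),\qquad M_k(s)=\Phi(V_k(s)).$$
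Then $M$ and $M_k$ are the conditional probabilities of $\{N=0\}$ and of $A_k^c$. They extend to continuous martingales on $[0,1]$ with terminal values in $\{0,1\}$, and
$$d\langle M\rangle=\sum_{k,l}\rho_{kl}F_k(V)F_l(V)\,\frac{ds}{1-s},\qquad d\langle M_k\rangle=\varphi(V_k)^2\frac{ds}{1-s}.$$
Let $s_0=1-\tau$. If $g\in C^2[0,1]$ vanishes at $0$ and $1$, Itô's formula gives
$$\mathbb Eg(M(s_0))=-\tfrac12\,\mathbb E\int_{s_0}^1g''(M)\,d\langle M\rangle, \tag{6}$$
and the same holds for each $M_k$.

We need two more facts. First, $q_k(V(s))$ is a function of the variables $B_l(s)-\rho_{kl}B_k(s)$, so it is independent of $V_k(s)$. It is the conditional probability at time $s$ of the event
$$\{Z_l-\rho_{kl}Z_k\le u_l-\rho_{kl}u_k,\ l\ne k\},$$
so its mean is $q_k(\mathbf u)$.

Second,
$$\frac{\mathbb E\big[\varphi(V_k(s))\varphi(V_l(s))\big]}{1-s}=\varphi_2(u_k,u_l;s\rho_{kl}). \tag{7}$$
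Indeed, the left side is the density at $(u_k,u_l)$ of $(B_k(s),B_l(s))$ plus an independent $\mathcal N(0,(1-s)\mathrm{Id}_2)$ vector.

*Step 3: test functions.* Take $\varepsilon=1/u$ and $\ell=\ln(1+u)$. Let $\Gamma(x,y)=\min(x,y)(1-\max(x,y))$ be the Green function of $[0,1]$, and define
$$g_j(x)=\int_0^1\frac{\Gamma(x,y)}{(y+\varepsilon)^j}\,dy,\qquad j=1,2 .$$
These functions vanish at $0$ and $1$, and $-g_j''(x)=(x+\varepsilon)^{-j}$. We also have $\psi(x)=\int_0^1\Gamma(x,y)y^{-1}dy\ge x(1-x)$. Since $\Gamma(x,y)\le y(1-x)$, it follows that
$$x(1-x)-\varepsilon\ell(1-x)\le g_1(x)\le\psi(x),\qquad g_2(x)\le\ell(1-x). \tag{8}$$

*Step 4: a lower bound for $\psi(P_0)$.* By Jensen's inequality and (8), $\psi(P_0)\ge\mathbb Eg_1(M(s_0))$. Apply (6) to $g_1$ and bound the integrand by Lemma 3. The two facts of Step 2, and (6) applied to each $M_k$, give
$$\psi(P_0)\ge\sum_k\Big[q_k(\mathbf u)\,\mathbb Eg_1(M_k(s_0))-2\varepsilon\,\mathbb Eg_2(M_k(s_0))\Big]-\frac1\varepsilon\sum_{k\ne l}\int_{s_0}^1\rho_{kl}^-\,\varphi_2(u_k,u_l;s\rho_{kl})\,ds .$$
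By Lemma 1, the term subtracted last is at most $\tau\lambda^2/\varepsilon$.

The variable $h_k=1-M_k(s_0)$ has mean $w_k$. Inequality (2), with $c=\tau$, gives $\mathbb Eh_k^2\le w_k/u$. Hence (8) implies
$$\mathbb Eg_1(M_k(s_0))\ge w_k(1-1/u-\varepsilon\ell),\qquad \mathbb Eg_2(M_k(s_0))\le\ell w_k .$$
Since $0\le q_k\le1$, we obtain
$$\psi(P_0)\ge S-\lambda\,\frac{1+3\ln(1+u)}{u}-4\lambda^2\,\frac{\ln u}{u}.$$

For $u\ge3$ we have $1+3\ln(1+u)\le5\ln u$ and $1/u\le\ln u$. Together with (5), this proves the theorem. ∎

### 5.3 Proof of Theorems 2 and 3

Let $A_k=\{\hat Y_k=1\}$, and discard the events of probability zero. Under Condition 2(a), after changing the sign of $Z_k$ if necessary, each $A_k$ with $w_k<1$ is almost surely equal to $\{Z_k>u_k\}$, where $\bar\Phi(u_k)=w_k$.

*Theorem 2.* If $\hat Y=Y$, then either $N=1$ or the label is $0$. Thus $P(\hat Y=Y)\le P_1+\pi^*$. Condition 3 gives $\lambda\le C$ and $\max_kw_k\le C\pi^*\to0$. So $P_1\le1/e+o(1)$, by Theorem 1 in case (a) and by Lemma 2(i) in case (b). ∎

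*Theorem 3.* Fix $t$. The $k$-th term of $L_t$ equals
$$tw_k+(1-t)\pi_k-P(A_k,\,Y_k=1).$$
If $tw_k>\pi_k$, replacing $A_k$ by the empty set lowers this term. We may therefore assume that $w_k\le\pi_k/t$ for all $k$. Then $\lambda\le1/t$ and $\max_kw_k\to0$, and Lemma 2 gives $P_0\ge e^{-\lambda}-o(1)$ in both cases.

The events $\{Y_k=1\}$ are disjoint, so $\sum_kP(A_k,Y_k=1)\le1-P_0$. Hence
$$L_t\ge t\lambda+(1-t)(1-\pi_0)-(1-P_0)\ge t\lambda+e^{-\lambda}-t-o(1).$$
The minimum of $t\lambda+e^{-\lambda}-t$ over $\lambda$ is $t\ln(1/t)$. The bounds on $Q$ and $D$ follow from Fatou's lemma, since
$$2\int_0^1t\ln\frac1t\,dt=\frac12,\qquad\int_0^1\frac{\ln(1/t)}{1-t}\,dt=\frac{\pi^2}6 .\qquad ∎$$

### 5.4 Proof of Theorem 4

We show that, at a suitable local scale, the caps behave like Gaussian half-spaces. Fix $T\ge6$. Limits are taken as $d,G\to\infty$ with $T$ fixed. Discard the caps of probability less than $1/(TG)$. This changes $N$ with probability at most $1/T$.

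*Step 1: the radii.* Let $\sigma(x)$ be the probability of a cap of angular radius $x$, and define $\theta$ by $\sigma(\theta)=C/G$. A coordinate of $\sqrt dX$ is asymptotically standard normal, so $\sqrt d\cos\theta\to\infty$.

Put $\kappa=(d-1)\cot\theta$. The density $\sigma'$ is proportional to $\sin^{d-1}$, whose logarithmic derivative is at least $\kappa$ on $(0,\theta]$. Thus
$$\sigma(x-y)\le e^{-\kappa y}\sigma(x)\qquad\text{for }0\le y\le x\le\theta .$$

Let $c_k$ and $\theta_k$ be the center and radius of $A_k$, and let $\vartheta_k$ be the angle between $X$ and $c_k$. The last inequality gives $0\le\kappa(\theta-\theta_k)\le\ln(CT)$. It also shows that $E_k=\kappa(\theta_k-\vartheta_k)$ satisfies $P(E_k>y|A_k)\le e^{-y}$.

*Step 2: a local representation.* Define the acute angle $\alpha$ by $\sin\alpha=T\tan\theta/\sqrt d$, so that $\alpha\to0$. Let $X'$ be uniform on $S^d$. Given $X'$, let $W$ be standard normal in the $d$-dimensional space $X'^\perp$. We may take
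$$X=X'\cos\alpha+\frac{W}{|W|}\sin\alpha,$$
and the pair $(X,X')$ is then exchangeable.

Write $c_k=X'\cos\phi_k+e_k\sin\phi_k$, with $e_k$ a unit vector in $X'^\perp$ and $\phi_k\in(0,\pi)$. Then
$$A_k=\left\{\sqrt d\,\frac{e_k^TW}{|W|}>v_k\right\},\qquad v_k=\sqrt d\,\frac{\cos\theta_k-\cos\alpha\cos\phi_k}{\sin\alpha\sin\phi_k}.$$
By exchangeability,
$$\cos\phi_k=\cos\alpha\cos\vartheta_k+\frac{\xi_k}{\sqrt d}\sin\alpha\sin\vartheta_k,$$
where $\xi_k$ is independent of $X$ and $\mathbb E\xi_k^2=1$. Substitution gives
$$v_k=\frac{\sin\vartheta_k}{\sin\phi_k}\left[T\tan\theta\cot\vartheta_k-\xi_k\cos\alpha-\frac{d\cot\theta}{T}\,\frac{\cos\vartheta_k-\cos\theta_k}{\sin\vartheta_k}\right].$$

Both $\cot\theta/\kappa$ and $\tan\theta/\kappa$ tend to zero. So every angle within $O(1/\kappa)$ of $\theta$ has sine and cosine asymptotically equivalent to those of $\theta$. Also $|\phi_k-\vartheta_k|\le\alpha$ and $\alpha\cot\theta\to0$. Conditionally on $A_k$, and uniformly in $k$, we deduce that
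$$v_k=T-\xi_k-E_k/T+o_P(1).$$

Let $I=\{k:T/2\le v_k\le3T/2\}$, which depends only on $X'$. Since $\mathbb E(|\xi_k|+E_k/T\mid A_k)\le2$, Markov's inequality gives
$$P(k\notin I\mid A_k)\le6/T+o(1).$$

*Step 3: reduction to Theorem 1.* For a standard normal vector $W$ in $\mathbb R^d$, let
$$\omega_d=\sup_vP\big(\mathbb 1\{W_1>v\}\ne\mathbb 1\{\sqrt d\,W_1/|W|>v\}\big).$$
We have $\omega_d\to0$, because $|W|/\sqrt d\to1$ in probability and $W_1$ has a bounded density. Also $w_k\ge P(k\in I)(\bar\Phi(3T/2)-\omega_d)$, so $\mathbb E|I|=O(1)$.

Put $\tilde N=\sum_{k\in I}\mathbb 1\{e_k^TW>v_k\}$ and $\tilde\lambda=\mathbb E(\tilde N|X')$. The preceding estimates give
$$P(\tilde N\ne N)\le\frac{6C+1}{T}+o(1),\qquad \mathbb E\tilde\lambda\le C+o(1).$$

Given $X'$, Theorem 1 applies to $\tilde N$ with $u=T/2$. We use it on the event $\{\tilde\lambda\le T^{1/3}\}$ and bound the probability of the complement by Markov's inequality. Jensen's inequality then yields
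$$P(\tilde N=1)\le\psi\big(P(\tilde N=0)\big)+(C+20\ln T)\,T^{-1/3}+o(1).$$
Since $\psi$ is uniformly continuous, letting $T\to\infty$ proves the inequality of the theorem. The last assertion follows as in the proof of Theorem 2. ∎

## References

[1] S. M. Berman. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, 35:502–516, 1964.

[2] C. M. Bishop. *Pattern Recognition and Machine Learning*, Section 4.1.2. Springer, 2006.

[3] V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162:47–70, 2015.

[4] J. Fox, M. Kwan, and L. Sauermann. Combinatorial anti-concentration inequalities, with applications. arXiv:1905.12142.

[5] S. Hoehner and G. Kur. On the optimality of random partial sphere coverings in high dimensions. arXiv:2501.10607.

[6] K. Lam, C. Walder, S. Penev, and R. Nock. LegendreTron: uprising proper multiclass loss learning. arXiv:2301.11695.

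[7] S. Lambert-Lacroix and J. Peyre. Local likelihood regression in generalized linear single-index models with applications to microarray data. Technical Report 0563, IAP Statistics Network, 2005.

[8] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 10:1181–1197, 1960.

[9] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49:885–899, 2013.

[10] A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

[11] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 169–187. Springer, 2003.

[12] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[13] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

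[14] R. Rifkin and A. Klautau. In defense of one-vs-all classification. *J. Mach. Learn. Res.*, 5:101–141, 2004.

[15] M. J. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 17:1856–1879, 1989.

[16] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41:463–501, 1962.
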